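# Cart-q: a quantum algorithm to exactly retrain fixed-depth decision trees under noisy concept drift, with a conditional exponential speedup per update

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree serving a drifting data stream must be refitted as examples accumulate. Kumar et al. gave a quantum algorithm that does this in time polylogarithmic in the number $N$ of examples. Its trees are approximate and clustering-based, and no classical lower bound accompanies it. We introduce Cart-q, which retrains the standard CART tree exactly. It applies to regression and binary classification, at fixed depth and with a fixed number of numerical or categorical features. We assume independent examples, bounded labels whose conditional variance is bounded below, and feature distributions within a constant factor of one another. Subject to this, the label distribution may change arbitrarily at every step. Given quantum-readable memory, Cart-q handles each new example in $\mathrm{polylog}\,N$ worst-case time, loading included, and with high probability every output is the exact CART tree. Under the Orthogonal Vectors hypothesis, for each $\delta\in(0,1/2)$ there is a fixed depth and number of categorical features for which no classical algorithm with polynomial preprocessing of a given degree achieves amortized time $O(N^{1/2-\delta})$. The exponent $1/2$ is tight. When all features are numerical, polylogarithmic time is also achievable classically.

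## 1 Introduction

Streams of payments, calls and clicks produce labelled data continuously, and the relation between features and labels changes as they do. A decision tree fitted to such a stream becomes stale. The usual remedy is to run the training algorithm again on all the data, which takes time at least linear in the number $N$ of examples.

Kumar, Yalovetzky, Li, Minssen and Pistoia [1] observed that retraining is a promising task for a quantum computer. The old examples are already in quantum-readable memory, so only the new ones have to be loaded. Their algorithm, Des-q, retrains in time polylogarithmic in $N$ on well-clusterable data.

Two gaps remain. First, Des-q grows its own kind of tree by approximate clustering, and is compared with the standard greedy tree, CART [2], only experimentally. Second, its authors note that a classical algorithm might match its running time. This leads to the following question: *can a quantum computer retrain the standard tree exactly, in polylogarithmic time, in a setting where a classical computer cannot?*

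We show that it can, for fixed-depth trees on noisy drifting streams with categorical features, assuming the Orthogonal Vectors hypothesis. The separation is exponential in the time per update: $\mathrm{polylog}\,N$ against nearly $\sqrt N$. Over $N$ updates, the total times are $\tilde O(N)$ and nearly $N^{3/2}$.

Sec. 2 reviews earlier work, Sec. 3 explains the method, and Sec. 4 states the results. Secs. 5 and 6 give the construction and retraining algorithms. Sec. 7 proves the classical lower bound, and Sec. 8 concludes. Technical proofs are in the appendices.

### 1.1 Terminology used in the paper

1. **Data.** An example is a pair $(x,y)$ with $x\in\{0,\dots,2^w-1\}^d$ and $y\in[0,1]$ a multiple of $2^{-w}$, where $w=O(\log N)$. The set of the first $t$ examples is $S_t$. Examples are distinguished by their arrival times.

2. **Tests.** A *numerical* feature $j$ has tests $x_j\le\theta$. A *categorical* feature has tests $x_j=\theta$, as under one-hot encoding, and we call these *categories*. A *region* is the empty set or a conjunction of at most $D$ tests and negated tests.

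3. **CART.** Let a set $V$ have $n$ examples and mean label $p$. Suppose a test is passed by $k$ of them, with label sum $s$. The test is *admissible* if $0<k<n$, and its *score* is
$$Z_V=\frac{s-pk}{v_n(k)},\qquad v_n(k)=\sqrt{k(n-k)/n}.$$
Equivalently, $Z_V$ is $v_n(k)$ times the difference between the mean labels of the two sides. Its square is the reduction in squared error, which for binary labels is proportional to the Gini gain.

   CART splits a node by the admissible test of largest $|Z_V|$, breaking ties by smallest $j$ and then smallest $\theta$. A node is a leaf if it has depth $D$ or no test has nonzero score. Leaves store their mean or majority label.

4. **Streams.** A *drifting stream* is a sequence of $2N$ independent examples $(x^t,y^t)$ satisfying:
   - **(A1)** $\mathrm{Var}(y^t\mid x^t)\ge\sigma^2$ for all $t$.
   - **(A2)** $\Pr[x^t\in Q]\le\kappa\Pr[x^{t'}\in Q]$ for all $t,t'$ and all sets $Q$.

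   For instance, take i.i.d. features, label them by any sequence of Boolean functions fixed in advance, and flip each label with probability $0.01$. The algorithm knows $\sigma$ and $\kappa$ but not the distributions.

5. **Costs.** The parameters $d,D,\sigma,\kappa$ are positive constants, $N$ is sufficiently large, and $\tilde O$ hides powers of $\log N$. As in [1], memory is written classically and can be read in superposition (QRAM), both at polylogarithmic cost.

## 2 Related work

Utgoff, Berkman and Clouse [3] maintain the exact greedy tree by restructuring it, without a sublinear worst-case guarantee. Hoeffding trees [4] approximate the greedy tree on stationary streams. Bressan, Damay and Sozio [5] and Bressan and Sozio [6] obtain polylogarithmic update time on arbitrary streams for splits whose gain is within a fixed additive error of the optimum. The authors of [5] point out that near-ties leave the exact problem unclear. Brophy and Lowd [7] delete examples exactly from modified forests that use random nodes and sampled thresholds.

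On the quantum side, Khadiev et al. [8] speed up tree construction in the number of features. QC-Forest [9] extends Des-q to ensembles. Both Des-q and QC-Forest rest on q-means, whose polylogarithmic dependence on $N$ was matched classically by Cornelissen et al. [10]. The exponential advantage of Zhao et al. [11] for learning from classical data concerns memory size rather than update time.

We use quantum maximum finding [12] and background rebuilding [13]. Proving that near-ties are rare by shifting the noise is a familiar idea in online learning [14] and smoothed analysis [15]. The set in Eq. (1) below is a relaxed, discrete analogue of the contact set of a Lipschitz minorant, studied by Abramson and Evans [16]. Ota [17] treats near-maximizers of Gaussian processes. Our lower bound uses the grouping and rollback techniques of Abboud and Vassilevska Williams [18].

## 3 Motivation of our method

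With a range-counting structure, one score can be computed in polylogarithmic time. Quantum search then finds the best split in time $\tilde O(\sqrt N)$. Repeating this after every example gives only a polynomial gain.

Label noise supplies a second square root. A sum of $N$ noisy labels fluctuates by about $\sqrt N$, so few splits should be able to take the lead during the next $\sqrt N/\log N$ arrivals. One round of searches can list them all. Its cost, spread over those arrivals, is polylogarithmic per example. A classical scan spread over the same arrivals costs about $\sqrt N$ per example.

There are three difficulties.

- The nodes depend on the data. We need tail bounds strong enough to hold for all regions at once.
- Nearby thresholds have strongly correlated scores. We handle them with a bound for random walks with arbitrary drift.
- A rare category can win without warning. We treat its removal as a small perturbation of a node that has already been prepared.

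## 4 Summary of results

The first $N$ examples are given for the initial construction. The next $N$ arrive one at a time, and a tree is output after each.

**Theorem 4.1 (Quantum retraining).** *Fix $d,D,\sigma,\kappa$. In the QRAM model, Cart-q has construction time $\tilde O(N)$ and worst-case update time $\mathrm{polylog}\,N$. On every drifting stream, with probability at least $1-1/N$ over the stream and the measurements, it outputs the CART tree of $S_t$ for all $t\in[N,2N]$.*

In particular, a batch of $N_{\rm new}$ examples costs $\tilde O(N_{\rm new})$.

The *Orthogonal Vectors hypothesis* (OVH) concerns two lists of $n$ vectors in $\{0,1\}^{c\log_2 n}$. It states that for every $\zeta>0$ there is an integer $c$ such that no bounded-error classical algorithm decides in time $O(n^{2-\zeta})$ whether some vector of the first list is orthogonal to one of the second. It follows from the randomized Strong Exponential Time Hypothesis [19].

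**Theorem 4.2 (Classical lower bound).** *Assume OVH. For every $\delta\in(0,1/2)$ and integer $A\ge1$ there is a $d$ such that the following holds for $d$ categorical features and depth $D=d$. No randomized classical algorithm has construction time $O(N^A)$, has amortized update time $O(N^{1/2-\delta})$, and on every drifting stream outputs each tree correctly with probability at least $2/3$. This holds even for i.i.d. features and binary labels with $\Pr[y^t=1\mid x^t]\in[1/4,3/4]$.*

**Theorem 4.3 (Classical upper bounds).** *The guarantees of Theorem 4.1 can be met classically with update time $\tilde O(\sqrt N)$. If all features are numerical, they can be met classically with update time $\mathrm{polylog}\,N$.*

> **Algorithm 1: Cart-q**
>
> **Step 1** [*Data loading*]. Insert each example into a range-counting structure.
>
> **Step 2** [*Shortlists*]. Every $T=\Theta(\sqrt N/\log N)$ arrivals, take a snapshot. In the background, use quantum search to list the splits that may soon win. Do the same recursively for their children.
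>
> **Step 3** [*Tree growth*]. After each arrival, grow the tree from the root. At each node, score polylogarithmically many candidates exactly on the current data.

## 5 Tree construction with Cart-q

Let $C_0\ge1$ be the absolute integer constant from Appendix B, and let $C=100C_0$. Let $L=\lceil C_1\ln N\rceil$, where the constant $C_1$ is large enough for the union bounds below. Put
$$\gamma=\frac{\sigma^2}{2L},\qquad \epsilon=\frac1{\lceil C\sqrt N/\gamma\rceil},\qquad T=\Big\lfloor\frac{\epsilon N}{8\kappa}\Big\rfloor .$$
For the levels $l=0,\dots,D$ of the tree, define
$$r_0=2L,\qquad \Lambda_l=\lceil Cr_l/\gamma\rceil^2,\qquad r_{l+1}=r_l+2\Lambda_l .$$
All $r_l$ and $\Lambda_l$ are polylogarithmic. When the level is fixed we write $r$ and $\Lambda$. The symbol $\tau$ denotes a sign $\pm1$.

### 5.1 Data loading

**Lemma 5.1.** *Examples can be inserted in polylogarithmic worst-case time into a structure with the following property. For any $t$ up to the current time and any Boolean combination $Q$ of $O(1)$ tests, it returns the size and label sum of $S_t\cap Q$ in polylogarithmic time. It also lists $S_t\cap Q$ in polylogarithmic time per example.*

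*Proof.* Treat arrival time as an extra coordinate. In a balanced search tree, store the count and label sum of every occupied product of $d+1$ dyadic intervals. An example lies in $O(\log^{d+1}N)$ such products, and a query set is a disjoint union of $O(\log^{d+1}N)$ of them. To list examples, use binary search on the time coordinate. ∎

### 5.2 Effect of a small change in the data

For a finite set $I$ of integers, a function $H:I\to\mathbb R$ and $a,b\ge0$, define
$$U(H,I;a,b)=\{k\in I:\ H(k)\ge H(k')-a-b|k-k'|\ \text{ for all }k'\in I\}.\tag{1}$$
This set has a *witness property*: if $k\in I\setminus U$, then the inequality fails for some $k'\in U$. Indeed, it fails for a maximizer $k'$ of $H(k')-b|k-k'|$, and that maximizer lies in $U$ by the triangle inequality.

Fix a level and a set $B$ of $n$ examples with mean label $p$. A set $V$ is *close to* $B$ if, for every feature $j$ and every interval $J$ of values,
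$$|(V\triangle B)\cap\{x_j\in J\}|\le r+\epsilon\,|B\cap\{x_j\in J\}|.\tag{2}$$

**Categories.** A category is *rare* if it contains fewer than $\Lambda$ examples of $B$. It is *common* if it contains at least $\Lambda$ and at most $n/2$. Each feature has at most one *majority* category, containing more than $n/2$.

**Thresholds.** Fix a numerical feature $j$. The *position* of an integer $\theta\ge-1$ is the number $k$ of examples of $B$ with $x_j\le\theta$. Let $s(k)$ be their label sum. A position is *extreme* if $\min(k,n-k)<\Lambda$.

Divide the other positions into $O(\log N)$ *blocks*. Two positions share a block if they lie on the same side of $n/2$ and their values of $\min(k,n-k)$ lie in the same interval $[F,2F)$, where $F\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$. Put $\rho=\epsilon+r/F$.

A *profile* of a block $I$ with sign $\tau$ is a function
$$H(k)=\tau s(k)-\lfloor\tau\hat p k+z\,v_n(k)\rfloor,\qquad k\in I .$$
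Here $\hat p$ is $p$ rounded down to a multiple of $N^{-2}$, and $z$ is any multiple of $N^{-2}$ within $\rho\sqrt F$ of $\max_I\tau Z_B$. The *contenders* of the profile are the elements of $U(H,I;C_0r,C_0\epsilon)$.

**Lemma 5.2.** *Let $V$ be close to $B$.*

*(a) Every common category is admissible on $V$ and satisfies $|Z_V-Z_B|\le\gamma/8$.*

*(b) Every threshold with position in a block $I$ is admissible on $V$. If $\theta$ maximizes $\tau Z_V$ among these thresholds, its position is a contender of every profile of $I$ with sign $\tau$.*

The proof is in Appendix B.

### 5.3 Number of nearly optimal splits

In the next two lemmas, $y_1,\dots,y_n$ are independent, $n\le2N$, and each $y_i$ takes finitely many values in $[0,1]$ and has variance at least $\sigma^2$. Their means are arbitrary. Both lemmas are proved in Appendix C.

**Lemma 5.3 (Thresholds).** *Fix $I\subseteq\{0,\dots,n\}$ and $g:I\to\mathbb R$, and let $H(k)=\tau\sum_{i\le k}y_i-g(k)$. Let $a\ge L$, $0\le b\le\gamma/(6\sqrt N)$ and $m=\lfloor(4a/\gamma)^2\rfloor+1$. Suppose any $m$ consecutive integers contain at most $\nu$ points of $I$, where $\nu$ is a positive integer. Then $|U(H,I;a,b)|\le4\nu L$, except with probability $O(N^2e^{-L})$.*

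**Lemma 5.4 (Categories).** *Fix disjoint groups of indices, with sizes $k_c\ge(4L/\gamma)^2$ and label sums $s_c$. Let $X_c=(\tau s_c-g_c)/v_c$, where $g_c$ and $0<v_c\le\sqrt{k_c}$ are fixed. Except with probability $2e^{-L}$, at most $11L$ groups satisfy $X_c\ge\max_{c'}X_{c'}-\gamma/2$.*

### 5.4 Shortlist construction

Fix a snapshot time $t_0\in[N,2N]$, a region $R$ and a level. Put $B=S_{t_0}\cap R$. Examples arriving in $(t_0,t_0+2T]$ are called *new*.

Among categories of one feature and of equal size, the *$\tau$-order* sorts by decreasing $\tau\cdot(\text{label sum})$ and then by increasing $\theta$. For each categorical feature, size $1\le f<\Lambda$ and sign $\tau$, the *seed list* consists of the first $2r$ categories of size $f$ in $B$ in the $\tau$-order. If there are fewer, it consists of all of them.

**Lemma 5.5.** *With probability at least $1-N^{-2}$, the following hold for all snapshot times, regions, levels and features.*

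- **(G1)** *For every interval $J$, at most $2L+\epsilon|B\cap\{x_j\in J\}|$ new examples lie in $R\cap\{x_j\in J\}$.*
- **(G2)** *For every seed list, at most $2L$ new examples lie both in $R$ and in one of its categories.*
- **(G3)** *Every profile has at most $\Lambda L$ contenders.*
- **(G4)** *For each sign, at most $11L$ common categories have $\tau Z_B$ within $\gamma/4$ of its maximum over common categories.*

*Proof.* There are $N^{O(1)}$ choices of snapshot, region, level, feature, interval, size, block, sign, $\hat p$ and $z$, with an exponent independent of $C_1$. It therefore suffices to bound each failure probability by $N^{O(1)}e^{-L}$. We use the Chernoff bounds of Appendix A.

For a set $Q$, let $\mu_Q=\mathbb E|S_{t_0}\cap Q|$. By (A2), the expected number of new examples in $Q$ is at most $2T\kappa\mu_Q/N\le\epsilon\mu_Q/4$. For $Q=R\cap\{x_j\in J\}$, except with probability $e^{-L}$,
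$$\mu_Q\le2|S_{t_0}\cap Q|+2L.\tag{3}$$
Except with probability $e^{-L}$, at most $\epsilon\mu_Q/2+L$ new examples lie in $Q$. This gives (G1).

For (G2), condition on a snapshot satisfying (3) for all these $Q$. The seed list is then fixed, and the new examples are independent of it. The expected number landing in its categories within $R$ is at most $(\epsilon/4)\cdot2r(2\Lambda+2L)=o(1)$. So at most $2L$ do, except with probability $e^{-L}$.

For (G3) and (G4), condition on all feature vectors. This fixes the membership of $B$, the positions and the category sizes. The labels remain independent, with variances at least $\sigma^2$.

For fixed $\hat p$ and $z$, Lemma 5.3 with $a=C_0r$, $b=C_0\epsilon$ and $\nu=m$ gives (G3), since $4m\le\Lambda$. For fixed $\hat p$, apply Lemma 5.4 to $X_c=\tau(s_c-\hat pk_c)/v_n(k_c)$ over the common categories. At the realized $\hat p$ we have $|X_c-\tau Z_B|\le2N^{-3/2}\le\gamma/8$, which gives (G4). ∎

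The *listed tests* of $R$ at this level are:

- for each categorical feature, the majority category if there is one, and for each sign the $11L$ common categories of largest $\tau Z_B$ (all of them if there are fewer);
- for each numerical feature, the smallest threshold at each extreme position and at each contender, using one profile for each block and sign.

Let $\mathcal R_0$ contain only the whole space. Let $\mathcal R_{l+1}$ consist of the empty set, the regions of $\mathcal R_l$, and the two children of each $R\in\mathcal R_l$ under each of its listed tests at level $l$.

**Theorem 5.6.** *Assume (G1)–(G4). The families $\mathcal R_l$ have polylogarithmic size. Their listed tests and seed lists, for all $l<D$, can be computed in quantum time $\tilde O(\sqrt N)$, with error probability at most $N^{-3}$.*

*Proof.* By (G3), a region has $O(\Lambda L^2)$ listed tests. The size bound follows by induction on $l$.

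Given an index $i\le t_0$, Lemma 5.1 lets us test whether example $i$ lies in $R$, and compute the size, position and label sum associated with its $j$-th feature value. All required roundings and comparisons reduce to arithmetic on $O(\log N)$-bit integers. One maximum-finding call over $i\le t_0$ (Appendix A) therefore finds the next entry of a seed list, the next listed category, or the maximum of $\tau Z_B$ on a block. Extreme positions are found by binary search.

To find the set $U$ of contenders of a profile, start with $Y=\emptyset$. Call $k\in I\setminus Y$ *eligible* if it satisfies the inequality in (1) against every $k'\in Y$. Repeatedly add to $Y$ an eligible position of largest $H$, until none remains. Each step is one maximum-finding call.

Elements of $U\setminus Y$ are always eligible, so all of $U$ is added. Now let $k\notin U$, and let $k'\in U$ be a witness. If $k'\in Y$, then $k$ is ineligible. Otherwise $k'$ is eligible and $H(k')>H(k)$. So $k$ is never added.

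In total there are polylogarithmically many calls, each of cost $\tilde O(\sqrt N)$. ∎

For each $l<D$ and $R\in\mathcal R_l$, a category is *watched* if it is in a seed list or has received a new example lying in $R$. For each categorical feature, size $1\le f\le2\Lambda$ and sign $\tau$, we keep a *watch list*. It holds the watched categories whose current size in $S_t\cap R$ is $f$, in the current $\tau$-order. An arrival changes one category per feature, so balanced search trees maintain all watch lists in polylogarithmic time per arrival.

### 5.5 Tree growth

**Theorem 5.7.** *Assume (G1)–(G4), and let $t_0\le t\le t_0+2T$. Given the listed tests and the current watch lists, the CART tree of $S_t$ can be computed classically in polylogarithmic time.*

*Proof.* We grow the tree from the root. To each node of depth $l$, with example set $V$, we attach a *guide* $R\in\mathcal R_l$ such that
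$$|V\triangle(S_t\cap R)|\le r_l-2L.\tag{4}$$
The examples in this symmetric difference are the *exceptions*. Lemma 5.1 lists them. The root is guided by the whole space and has none. By (4) and (G1), $V$ is close to $B=S_{t_0}\cap R$.

At the node, we score the following candidates exactly on $V$:

1. the listed categories;
2. the thresholds that are feature values of examples in $V$ and have the same position as a listed threshold;
3. the categories of the exceptions;
4. the first $r$ entries of each watch list.

The thresholds of a given position form an interval, in which only the smallest value can occur in $B$. By (2), the rest of this interval contains at most $r$ examples of $V$. So there are polylogarithmically many candidates, and Lemma 5.1 finds and scores them.

Suppose CART splits the node, and let $\tau$ be the sign of the winning score. We show that the winner is a candidate and assign guides to the children. Since $r_{l+1}=r+2\Lambda$, each child is allowed $2\Lambda$ additional exceptions.

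*The winner is a threshold.* By the tie-breaking rule, it is a feature value of an example in $V$. Its position is extreme or, by Lemma 5.2(b), a contender. It is therefore a candidate. Guide the children by the children of $R$ under the listed threshold of the same position. The two thresholds disagree on at most $r\le2\Lambda$ examples of $V$.

*The winner is a majority or common category.* A majority category is listed. For a common one, Lemma 5.2(a) shows that its value of $\tau Z_B$ is within $\gamma/4$ of the maximum over common categories, so it is listed by (G4). Guide the children by the corresponding children of $R$. No exceptions are added.

*The winner is a rare category $c$.* By (2) and (G1), it has at most $2\Lambda$ examples in each of $V$ and $S_t\cap R$. If it contains an exception, it is a candidate.

Suppose it contains none. Then it has the same size $f$ and label sum in $V$ as in $S_t\cap R$. Every category of size $f$ that precedes $c$ in the $\tau$-order of $S_t\cap R$ must contain an exception, because otherwise CART would prefer it to $c$. Hence $c$ has at most $r-2L$ predecessors.

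If $c$ were not watched, it would be unchanged since the snapshot and would have been preceded there by $2r$ seeds. By (G2), at least $2r-2L$ of them would still precede it, a contradiction. So $c$ is among the first $r$ entries of its watch list.

In this case, guide the child inside $c$ by the empty set, and the other child by $R$ itself. Each gains at most $2\Lambda$ exceptions.

Thus the best candidate is the CART split. If no candidate has nonzero score, the node is a leaf. Each leaf label takes one further query. ∎

## 6 Retraining with Cart-q

*Proof of Theorem 4.1.* The initial construction loads $S_N$ and prepares the snapshot $t_0=N$, in time $\tilde O(N)$. This snapshot serves the times $N\le t\le N+2T$.

Further snapshots are taken at $t_0=N+T,N+2T,\dots$. We spread the computation of Theorem 5.6 evenly over the first $\lfloor T/2\rfloor$ arrivals after $t_0$. Since $T=\Theta(\sqrt N/\log N)$, this takes polylogarithmic time per arrival. We then feed the new examples to the watch lists at a rate of two per arrival, which brings them up to date by time $t_0+T$. The snapshot serves the times $t_0+T<t\le t_0+2T$ through Theorem 5.7. At most two snapshots are active at once.

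A search is paused only between complete oracle calls, and memory is written only during pauses. The oracle depends only on $S_{t_0}$ and on the results of completed searches. Insertions therefore do not change the operation it implements.

We cut off every list at its stated size, so the time bound holds on every execution. An output can be wrong only if the event of Lemma 5.5 fails or a search fails. This has probability at most $N^{-2}+N\cdot N^{-3}\le1/N$. ∎

## 7 Classical lower bound

We encode one list of an Orthogonal Vectors instance in the stationary part of the labels. A short period of drift then steers one branch of the tree to a node whose best split answers a query from the other list.

*Proof of Theorem 4.2.* Put $q=\lceil4/\delta\rceil$ and $\zeta=1/(4qA)$. Take $c$ from OVH for this $\zeta$, and put $m=8qAc$ and $d=D=m+1$. Suppose the stated algorithm exists. Given two lists of $n$ vectors, set
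$$\ell=\lfloor\zeta\log_2n\rfloor,\quad M=2^\ell,\quad N=M^{2q},\quad K=\frac N{M^4},\quad P=M^2\sqrt N,\quad G=\frac N{2P}.$$
For large $n$ we have $m\ell\ge c\log_2n$. Pad each vector $u$ with zeros and cut it into pieces $u^1,\dots,u^m\in\{0,1\}^\ell$. Define
$$W_i(u,a)=\ell-\langle u^i,a\rangle\in[0,\ell].$$
Then $\sum_iW_i(u,v^i)=m\ell-\langle u,v\rangle$.

**The stream.** Take a group of $K$ vectors from the first list and a group of $G$ *queries* from the second. The features $x_0,\dots,x_m$ are independent and uniform. Feature $x_0=(u,s_0)$ consists of the index of a vector in the first group and a sign. For $i\ge1$, feature $x_i=(a_i,s_i)$ lies in $\{0,1\}^\ell\times\{\pm1\}$. While query $v$ is active,
$$\Pr[y^t=1\mid x]=\frac12+\frac1{8m}\sum_{i=1}^m\Big(\frac{s_0s_iW_i(u,a_i)}{\ell}+b_t\,\mathbf 1[x_i=(v^i,+1)]\Big).\tag{5}$$
Set $b_t=0$ for $t\le N$. For each query, set $b_t=1$ for $P$ steps, read the tree, and then set $b_t=-1$ for $P$ steps. The probabilities lie in $[1/4,3/4]$, so (A1) and (A2) hold with $\sigma^2=3/16$ and $\kappa=1$.

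**The scores.** Fix a query $v$ and its reading time $t$. The drift terms of earlier queries cancel. So the average of (5) over the first $t$ steps is (5) with $b_t$ replaced by $P/t$. Call this function $h$, and put $\beta=P/(8mt)=\Theta(M^2/\sqrt N)$.

Call $x_i=(v^i,+1)$ the $i$-th *target*. For $J\subseteq[m]$, let $R_J$ be the region where the targets indexed by $J$ all fail. It has probability at least $1/2$, and the features remain independent within it.

For a test that splits $R_J$, let $\Delta$ be the difference between the averages of $h$ on its two sides. Let $\bar v$ be the factor $v_n(k)$ of Sec. 1.1 evaluated at the expected counts. Each side has expected count $f\ge M^4/4$.

By Chernoff bounds, with probability $1-o(1)$ all these counts and label sums are within $O(\sqrt{f\log N})$ of their expectations. On the smaller side, $\bar v\le\sqrt f$. Hence, simultaneously for all $J$ and all tests,
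$$|Z_{S_t\cap R_J}|=\bar v|\Delta|+O(\sqrt{\log N}).\tag{6}$$

For a test on $x_i$ with $i\ge1$, we have $\bar v=\Theta(\sqrt{N/M})$. The terms involving $W$ vanish on averaging over $s_0$. A target with $i\notin J$ has $|\Delta|=\beta$, and so $\bar v|\Delta|=\Theta(M^{3/2})$. Every other such test has $|\Delta|\le\beta/(2M-1)$, and so $\bar v|\Delta|=O(M^{1/2})$.

For a test $x_0=(u,s_0)$, the factor $\bar v=\Theta(M^2)$ does not depend on $(u,s_0)$. The drift term has the same average on both sides. The sum of $s_iW_i(u,a_i)$ over all $2M$ values of $x_i$ is zero, and removing the target leaves $-W_i(u,v^i)$. The $W$ terms also average to zero over $x_0$. Therefore
$$|\Delta|=\frac{2K}{2K-1}\cdot\frac{\sum_{i\in J}W_i(u,v^i)}{8m\ell(2M-1)},\qquad \bar v|\Delta|=\omega_J\sum_{i\in J}W_i(u,v^i),$$
where $\omega_J=\Theta(M/\ell)$ does not depend on $(u,s_0)$. In particular, $\bar v|\Delta|=O(M)$.

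By (6), whenever $J\ne[m]$, CART splits $R_J$ on a target with $i\notin J$. Following the failing branch $m$ times thus reaches $R_{[m]}$. There, $\bar v|\Delta|=\omega_{[m]}(m\ell-\langle u,v\rangle)$ for the tests on $x_0$, and $\omega_{[m]}\gg\sqrt{\log N}$. So if the group contains a vector orthogonal to $v$, the split at this node names one.

**The reduction.** Divide the lists into groups of sizes $K$ and $G$, padding by repetition. For each group of the first list, sample $S_N$ and run the construction once. Its distribution does not depend on the queries. For each group of queries, sample and run the $N$ updates, and then undo the memory changes. Check every reported pair directly.

There are no false positives, and an orthogonal pair, if one exists, is found with probability at least $2/3-o(1)$. Two repetitions give error below $1/3$.

Since $N^A\le\sqrt n$, the constructions cost $\tilde O(n^{3/2})$ in total. There are $O(n^2/(KG))=O(n^2M^6/N^{3/2})$ update runs, each of cost $\tilde O(N^{3/2-\delta})$. As $N^\delta\ge M^8$, their total cost is
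$$\tilde O(n^2/M^2)=\tilde O(n^{2-2\zeta}).$$
This contradicts OVH. ∎

**Limitations.** The results are asymptotic. The exponent of $\log N$ in Theorem 4.1 is $O(d+2^D)$, so Cart-q is not a practical algorithm as it stands. It needs QRAM, whose cost is debated [20], and its search register must stay coherent between arrivals. The lower bound is conditional, and OVH does not give an explicit value of $d$. Deletions, noiseless labels and drift that adapts to earlier examples are not covered.

## 8 Conclusion

On noisy drifting streams, a quantum computer can keep a fixed-depth CART tree exactly up to date at polylogarithmic cost per example. Under OVH, a classical computer cannot once there are enough categorical features and levels. The only quantum subroutine is maximum finding. Its quadratic gain becomes an exponential gain per update because a search takes about as long as its answer remains useful. Two natural next steps are to reduce the dependence on depth and to allow deletions.

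## References

[1] N. Kumar, R. Yalovetzky, C. Li, P. Minssen, M. Pistoia. Des-q: a quantum algorithm to provably speedup retraining of decision trees. arXiv:2309.09976.

[2] L. Breiman, J. Friedman, R. Olshen, C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] P. Utgoff, N. Berkman, J. Clouse. Decision tree induction based on efficient tree restructuring. *Machine Learning* 29, 1997.

[4] P. Domingos, G. Hulten. Mining high-speed data streams. KDD 2000.

[5] M. Bressan, G. Damay, M. Sozio. Fully-dynamic decision trees. arXiv:2212.00778.

[6] M. Bressan, M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. arXiv:2302.03994.

[7] J. Brophy, D. Lowd. Machine unlearning for random forests. arXiv:2009.05567.

[8] K. Khadiev, I. Mannapov, L. Safina. The quantum version of classification decision tree constructing algorithm C5.0. arXiv:1907.06840.

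[9] R. Yalovetzky, N. Kumar, C. Li, M. Pistoia. QC-Forest: a classical-quantum algorithm to provably speedup retraining of random forest. arXiv:2406.12008.

[10] A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.

[11] H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.

[12] C. Dürr, P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

[13] M. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.

[14] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 2005.

[15] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[16] J. Abramson, S. N. Evans. Lipschitz minorants of Brownian motion and Lévy processes. arXiv:1110.1105.

[17] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

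[18] A. Abboud, V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS 2014.

[19] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* 348, 2005.

[20] S. Jaques, A. Rattew. QRAM: a survey and critique. arXiv:2305.10310.

[21] B. Shubert. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.* 9, 1972.

## Appendix A: Ingredients

**Maximum finding [12].** Given a comparison oracle for a total order on $m$ items, a quantum algorithm finds the largest with probability at least $1/2$, using $O(\sqrt m)$ oracle calls and $\tilde O(\sqrt m)$ other gates. Repeating it $O(\log N)$ times reduces the error to $N^{-4}$.

We break ties by index and rank ineligible items last. Our comparisons are polylogarithmic-time classical computations that only read the data structure. With QRAM they can be run reversibly in polylogarithmic time.

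**Chernoff bounds.** Let $X$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. Each of the bounds $X\le2\mu+L$ and $X\ge\mu/2-L$ fails with probability at most $e^{-L}$. Also $\Pr[X<\mu/2]\le e^{-\mu/8}$, and $\Pr[|X-\mu|>\alpha\mu]\le2e^{-\alpha^2\mu/3}$ for $0<\alpha\le1$.

## Appendix B: Proof of Lemma 5.2

Primes denote quantities computed on $V$. All implied constants are absolute, and $C_0$ is chosen to exceed those in (7) and (9).

Consider a common category or a threshold in a block, and put $f=\min(k,n-k)\ge\Lambda$. Its smaller side has the form $\{x_j\in J\}$ for an interval $J$. Let $\rho_f=\epsilon+r/f\le1/10$.

By (2), at most $\rho_ff$ examples change on the smaller side, and at most $\rho_fn$ change in total. So the test is admissible on $V$, and
$$p'=p+O(\rho_f),\qquad \frac{k'}{n'}=\frac kn+O(\rho_f),\qquad v_{n'}(k')=(1+O(\rho_f))\,v_n(k).$$
Up to sign, the numerator $s-pk$ is the sum of $y-p$ over the smaller side. It has absolute value at most $f$ and changes by $O(\rho_ff)$. Since $v_n(k)=\Theta(\sqrt f)$, we have $|Z_B|=O(\sqrt f)$ and
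$$|Z_V-Z_B|=O(\rho_f\sqrt f)=O(\epsilon\sqrt f+r/\sqrt f).\tag{7}$$
As $\Lambda\le f\le N$, this is at most $2C_0\gamma/C\le\gamma/8$. This proves (a).

For (b), let $z'$ be the value of $\tau Z_V$ at the maximizing threshold $\theta$. By (7), $z'=z+O(\rho\sqrt F)$, and $|z|=O(\sqrt F)$. On the thresholds with position in $I$, define
$$\Phi=\tau(s-pk)-z\,v_n(k),\qquad \Phi'=\tau(s'-p'k')-z'v_{n'}(k').$$
Then $|\Phi-H|\le2$. Also $\Phi'\le0$, with equality at $\theta$.

Take two such thresholds $\theta_1<\theta_2$, and put $m=k_2-k_1\le F$. Expanding $v_n(k_2)^2-v_n(k_1)^2$ gives
$$\Phi_2-\Phi_1=\tau(s_2-s_1)-m\psi,\qquad \psi=\tau p+z\,\frac{1-(k_1+k_2)/n}{v_n(k_1)+v_n(k_2)}.\tag{8}$$
The same identity holds with primes. The estimates above give $\psi=O(1)$ and $\psi'=\psi+O(\rho)$.

Apply (2) to the interval $(\theta_1,\theta_2]$. Both $m$ and $s_2-s_1$ change by at most $r+\epsilon m$. Since $\rho m\le r+\epsilon m$, we obtain
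$$|(H(k_2)-H(k_1))-(\Phi'_2-\Phi'_1)|=O(r+\epsilon m).\tag{9}$$
Because $\theta$ maximizes $\Phi'$, its position $k^*$ satisfies $H(k^*)\ge H(k)-C_0r-C_0\epsilon|k-k^*|$ for all $k\in I$. ∎

## Appendix C: Proofs of Lemmas 5.3 and 5.4

Let $y=(y_1,\dots,y_n)$ be as in Sec. 5.3, and put $\eta=3Ne^{-L}$. Call $y'$ a *lowering* of $y$ if $y'\le y$ coordinatewise and
$$\sum_{i\le s}(y_i-y_i')\ge\gamma\sqrt s\qquad\text{whenever }(4L/\gamma)^2\le s\le n .$$

**Lemma C.1.** *Let $E,E'\subseteq[0,1]^n$, and suppose every lowering in $[0,1]^n$ of a point of $E$ lies in $E'$. Then $\Pr[y\in E]\le4\Pr[y\in E']+\eta$.*

Replacing $y_i$ by $1-y_i$ gives the same statement for raising the labels. The same substitution lets us assume $\tau=+1$ in Lemmas 5.3 and 5.4.

*Proof.* Put $\lambda_i=1/(L\sqrt i)$ and $\mu_i=\mathbb Ey_i$. Give $y_i'$ the density $u\mapsto1-\lambda_i(u-\mu_i)$ with respect to the law of $y_i$. This density is nonnegative and decreasing. We can therefore couple the variables, independently over $i$, so that $y_i'\le y_i$. Moreover,
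$$\mathbb E(y_i-y_i')=\lambda_i\mathrm{Var}(y_i)\in[\lambda_i\sigma^2,\ \lambda_i/4].$$
The first $s$ differences have total mean at least $\sigma^2\sqrt s/L=2\gamma\sqrt s$. For $s\ge(4L/\gamma)^2$, their sum is below $\gamma\sqrt s$ with probability at most $e^{-\gamma\sqrt s/4}\le e^{-L}$. Hence
$$\Pr[y\in E]\le\Pr[y'\in E']+2Ne^{-L}.$$

The likelihood ratio of the two joint laws, evaluated at $y'$, is at most $e^W$, where $W=\sum_i\lambda_i(\mu_i-y_i')$. We have $\sum_i\lambda_i^2\le(1+\ln 2N)/L^2\le1/L$, and so $\mathbb EW\le1/4$. Hoeffding's inequality gives $\Pr[W>5/4]\le e^{-2L}$. Thus
$$\Pr[y'\in E']\le e^{5/4}\Pr[y\in E']+e^{-2L},$$
and $e^{5/4}<4$. ∎

*Proof of Lemma 5.3.* Write $U=U(H,I;a,b)$. For $k\in I$ and $i\ge1$, let $E_{k,i}$ be the event that $k\in U$ and $|U\cap[0,k]|\ge i$. Let $E'_{k,i}$ be the event that, in addition, $\max U<k+m$.

Condition on $y_1,\dots,y_k$. Suppose $E_{k,i}$ holds, and replace $(y_{k+1},\dots,y_n)$ by a lowering. The values of $H$ up to $k$ are unchanged, and later values do not increase. So every element of $U\cap[0,k]$ stays in $U$.

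For $k+s\in I$ with $s\ge m$, the new values satisfy
$$H(k+s)-H(k)\le a+bs-\gamma\sqrt s<-a-bs,$$
because $2a<\gamma\sqrt s/2$ and $2bs\le\gamma\sqrt s/2$. So $k+s\notin U$, and $E'_{k,i}$ holds after the lowering. Lemma C.1 gives
$$\Pr[E_{k,i}]\le4\Pr[E'_{k,i}]+\eta .$$

Now sum over $k$. Exactly $(|U|-i+1)_+$ of the events $E_{k,i}$ occur. At most $\nu$ of the events $E'_{k,i}$ occur, and none occurs unless $|U|\ge i$. With $\phi(i)=\mathbb E(|U|-i+1)_+$ and $\eta'=(2N+1)\eta$, this gives
$$\phi(i)\le4\nu\Pr[|U|\ge i]+\eta'=4\nu\,(\phi(i)-\phi(i+1))+\eta' .$$
Therefore $\phi(i+1)-\eta'\le(1-\tfrac1{4\nu})(\phi(i)-\eta')$. Since $\phi(1)\le2N+1$,
$$\Pr[|U|>4\nu L]\le\phi(4\nu L+1)\le(2N+1)e^{-L}+\eta'=O(N^2e^{-L}).\qquad∎$$

*Proof of Lemma 5.4.* We may assume there are at least $L$ groups. Let $\xi$ be the largest number with $\sum_c\Pr[X_c\ge\xi]\ge L$. By independence, $\max_cX_c\ge\xi$ except with probability $e^{-L}$.

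Raising the labels of group $c$ increases $X_c$ by at least $\gamma\sqrt{k_c}/v_c\ge\gamma$. Lemma C.1 gives
$$\Pr[X_c\ge\xi-\gamma/2]\le4\Pr[X_c\ge\xi+\gamma/2]+\eta .$$
By the maximality of $\xi$, the sum over $c$ is at most $4L+2N\eta\le5L$. By the Chernoff bound, at most $11L$ groups have $X_c\ge\xi-\gamma/2$, except with probability $e^{-L}$. ∎

## Appendix D: Proof of Theorem 4.3

Replace each quantum search by a scan. A snapshot then costs $\tilde O(N)$, which is $\tilde O(\sqrt N)$ per arrival. This proves the first claim.

Suppose all features are numerical. It suffices to find a profile of a block $I$, and its contenders, in classical time $\tilde O(\sqrt N)$. We use Lipschitz branch and bound [21]. The first position in any given interval can be found by binary search with Lemma 5.1.

On $I$, the numerator of $Z_B$ is $1$-Lipschitz and has size $O(F)$. The denominator is $O(F^{-1/2})$-Lipschitz and has size $\Theta(\sqrt F)$. So $Z_B$ is $O(F^{-1/2})$-Lipschitz. Cut the range of $I$ into intervals whose length is a small constant times $\rho F$, and evaluate one position in each. This gives a valid $z$ with $O(1/\rho)=\tilde O(\sqrt N)$ evaluations.

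By (8), the resulting profile $H$ is $O(1)$-Lipschitz. For each power of two $h$, let $I_h$ contain the first element of $I$ in each interval $[ih,(i+1)h)$ that meets $I$. For a large constant $C'$, put
$$U_h=U\big(H,I_h;\ C_0r+C'(h-1),\ C_0\epsilon\big).$$
Then $U_1$ is the set of contenders. Lemma 5.3 applies with $\nu=\lfloor m/h\rfloor+2$ and gives $|U_h|=\tilde O(h)$. We add these events to the union bound of Lemma 5.5.

Let $k\in U_h$, and let $\bar k\in I_{2h}$ represent its interval of length $2h$. Replacing $k$ by $\bar k$ changes each side of the inequality in (1) by $O(h)$. Since $I_{2h}\subseteq I_h$ and the slack grows by $C'h$, we have $\bar k\in U_{2h}$. Thus $U_{2h}$ yields a set $Y$ with $U_h\subseteq Y\subseteq I_h$ and $|Y|\le2|U_{2h}|$.

By the witness property, $U_h$ consists of the elements of $Y$ that satisfy the inequality in (1) against all of $Y$. These are found in time $\tilde O(|Y|)$ from the prefix maxima of $H(k)+C_0\epsilon k$ and the suffix maxima of $H(k)-C_0\epsilon k$.

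Start with $Y=I_h$ at the first power of two $h\ge\sqrt N$, and halve $h$ until it equals $1$. Each of the $O(\log N)$ rounds costs $\tilde O(\sqrt N)$. The schedule of Sec. 6 then gives polylogarithmic update time. ∎
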